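\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Inverse theorems for the Kruskal and\\ Lovitz--Petrov uniqueness bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe how uniqueness of complex three-way tensor decompositions fails.
If $N$ rank-one tensors sum to zero and no proper subfamily does, the
Lovitz--Petrov splitting theorem bounds the sum $d$ of their three factor-span
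dimensions by $N+1$. We classify all equality cases: they are glued from
matrix identities and Lagrange interpolation identities. We also prove a
stability theorem for the deficit $g=N+1-d$. If the three factor matroids are
$1000\max(g,1)$-connected, then all but $O(g+1)$ terms lie on an irreducible
curve of genus at most $g$, whose degree in each mode is less than the span
dimension plus $g$. In particular, a decomposition with three Kruskal ranks
$n\ge10^4$ and length $r\le1.5001n$ is unique unless at least $97\%$ of its
terms lie on a curve of genus at most $g=2r+1-3n$ and degrees less than $n+g$.
The competing decomposition is arbitrary. Combined with Agarwal's certified
rank data, the classification also settles his question on ambient strong
rigidity of a $48$-term decomposition of $4\times4$ matrix multiplication.
\end{abstract}

\section{Introduction and results}

What does a tensor decomposition look like when it narrowly misses the
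Kruskal or Lovitz--Petrov condition and is not unique? Both conditions are
sharp \cite{Kruskal,Derksen,LP}, and beyond them one usually turns to
certificates for individual tensors. Agarwal's study of a $48$-term
matrix-multiplication decomposition \cite{Agarwal} shows the cost. There,
$688$ subsets miss the Lovitz--Petrov inequality by exactly one, and each
receives its own certificate. We determine what can go wrong at that
threshold, and, under a connectivity hypothesis, a linear distance beyond it.

We work over $\bbC$. A \emph{term} is a nonzero product tensor in
$A\otimes B\otimes C$. An \emph{identity} is a family of terms
$x_p=a_p\otimes b_p\otimes c_p$, $p\in E$, with sum zero; put $N=|E|$. It is
\emph{irreducible} if no nonempty proper subfamily has sum zero. The difference
of two decompositions of a tensor is a union of irreducible identities. For
$S\subseteq E$ let $x_S=\sum_{p\in S}x_p$, let $A_S,B_S,C_S$ be the factor
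spans, let $d_A(S),d_B(S),d_C(S)$ be their dimensions, and let $d(S)$ be the
sum of these. The letters $X,Y,Z$ denote distinct modes.

The splitting theorem \cite[Thm.~4]{LP} says that a family $E$ of terms which
is connected as a matroid spans a space of dimension at least $d(E)-2$. An
irreducible identity is connected and dependent, so
\begin{equation}\label{eq:genus}
 g(E):=N+1-d(E)\ \ge\ 0 .
\end{equation}
We call $g(E)$ the \emph{genus}, because of the following example. On a smooth
curve of genus $g$, take line bundles $L_X$ of degrees $k_X+g-1$ with
$k_X\ge g+2$, and a reduced divisor $E$ with
$L_A\otimes L_B\otimes L_C\cong\omega(E)$. The residue theorem gives an
identity with $N=k_A+k_B+k_C+g-1$ terms and $d_X(E)=k_X$.

Two kinds of irreducible identity have genus zero. In a \emph{matrix
identity}, one factor span is a line and the other two dimensions add up to
$N$. In an \emph{interpolation identity}, the terms lie at $N$ distinct points
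of a curve
\begin{equation}\label{eq:rnc}
 t\mapsto\nu_A(t)\otimes\nu_B(t)\otimes\nu_C(t),\qquad t\in\bbP^1,
\end{equation}
where $\nu_X$ parametrizes a rational normal curve of degree $e_X\ge0$ in its
span, and the total degree $e_A+e_B+e_C$ is $N-2$. Two identities
$E_1\cup\{-z\}$ and $E_2\cup\{z\}$, each with at least three terms, can be
\emph{glued} if in every mode their spans meet only in the line through the
factor of $z$. The result is $E_1\cup E_2$.

\begin{theorem}[Equality]\label{thm:zero}
The irreducible identities of genus zero are exactly those obtained by
repeated gluing from matrix identities and interpolation identities.
\end{theorem}

Call a family $P$ of terms \emph{$K$-connected} if $|P|\ge2K$ and, for every
$S\subseteq P$ and in every mode, the spans of $S$ and $P\setminus S$ meet in
dimension at least $\min(|S|,|P\setminus S|,K)$. Below, $K$ depends only on
the deficit, and the factor spans may be arbitrarily large compared with it.

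\begin{theorem}[Stability]\label{thm:curve}
Let $E$ be an irreducible identity and $P\subseteq E$, possibly $P=E$. Put
$k_X=d_X(P)$, $g=N+1-d(P)$ and $h=\max(g,1)$. If $P$ is $1000h$-connected,
then all but at most $118h$ terms of $E$ lie on an irreducible curve in
$\bbP A\times\bbP B\times\bbP C$ of geometric genus at most $g$ and of degree
at most $k_X+g-1$ in each mode $X$.
\end{theorem}

The Kruskal rank of a family of vectors is the largest $k$ such that any $k$
of them are independent. Kruskal's theorem gives uniqueness when the number
$g$ in the next statement is negative.

\begin{corollary}[Inverse Kruskal theorem]\label{cor:kruskal}
Let $D$ have $r$ terms and Kruskal ranks $k_A,k_B,k_C$. Put
$g=2r+1-k_A-k_B-k_C$ and $h=\max(g,1)$, and assume
$1000h\le k_X\le r-1001h$ in each mode. If $D'\ne D$ is a decomposition of
the same tensor with at most $r$ terms, then all but at most $119h$ of the
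terms of $D$ and $D'$ lie on one irreducible curve of geometric genus at most
$g$ and degrees at most $k_X+g-1$.
\end{corollary}

For $k_A=k_B=k_C=n\ge10^4$ this covers every $r\le1.5001n$ beyond Kruskal's
range, with $119h<0.03r$. The constants have not been optimized.
Table~\ref{tab:scope} lists the scope of each result. Only
Corollary~\ref{cor:ambient} depends on a computation, namely that of
\cite{Agarwal}.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Result & Scope & Conclusion\\
\midrule
Theorem~\ref{thm:zero} & irreducible, genus zero & complete classification\\
Theorem~\ref{thm:threshold} & threshold, proper subsets unique & rank and uniqueness criteria\\
Theorem~\ref{thm:curve} & irreducible, $1000h$-connected & most terms on a curve\\
Corollary~\ref{cor:kruskal} & $1000h\le k_X\le r-1001h$ & unique, or most terms on a curve\\
Corollary~\ref{cor:ambient} & near the $48$-term decomposition & strong radius at least $11$\\
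\bottomrule
\end{tabular}
\caption{All statements are over $\bbC$ and concern three modes.}
\label{tab:scope}
\end{table}

\section{Contraction of an identity}

Put $\lambda_A(S)=\dim(A_S\cap A_{E\setminus S})$, and likewise in the other
modes. Since $x_S=-x_{E\setminus S}$, the tensor $x_S$ lies in the product of
these three intersections. Sylvester's rank inequality gives
\begin{equation}\label{eq:syl}
 \sum_{p\in S}\mu_p\,b_p\otimes c_p=0\ \text{ with all }\mu_p\ne0
 \quad\Longrightarrow\quad d_B(S)+d_C(S)\le|S|.
\end{equation}
For a subspace $U\subseteq A$, a \emph{block modulo $U$} is a set of indices
whose terms stay nonzero in $(A/U)\otimes B\otimes C$ and form an irreducible
identity there. The indices with $a_p\notin U$ can be partitioned into blocks.
Applying a general functional on $A/U$ shows that every disjoint union of
blocks satisfies \eqref{eq:syl}.

\begin{lemma}[Contraction]\label{lem:contract}
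Let $E$ be irreducible and $\dim U=u\ge1$. Partition $\{p:a_p\notin U\}$ into
blocks $E_i$. Then $\lambda_B(E_i),\lambda_C(E_i)\le g(E)+u$ for every $i$,
and $\lambda_A(S)\le g(E)+2u-1$ for every union $S$ of these blocks.
\end{lemma}

\begin{proof}
We may assume that no block is all of $E$, so that $x_{E_i}\ne0$. Put
$F=\{p:a_p\in U\}$. A general functional on $A$ sends $x_{E_i}$ to a matrix of
rank $m_i\ge1$ in $B_{E_i}\otimes C_{E_i}$. Write this matrix as a sum of
$m_i$ products. The identity becomes a vanishing sum of $|F|+\sum m_i$
rank-one matrices. Let $B^0,C^0$ be their factor spans. By \eqref{eq:syl},
$\dim B^0+\dim C^0\le|F|+\sum m_i$.

Let $\alpha_i$ be the dimension of $A_{E_i}$ modulo $U$. The numbers
\[
 \sigma_A=u+\sum_i\alpha_i-d_A(E),\qquad
 \sigma_B=\dim B^0+\sum_i\bigl(d_B(E_i)-m_i\bigr)-d_B(E),
\]
and the analogous $\sigma_C$, are nonnegative. Inequality \eqref{eq:genus} for
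a block reads $\alpha_i+d_B(E_i)+d_C(E_i)\le|E_i|+1$. Summing gives
\[
 \sigma_A+\sigma_B+\sigma_C+\sum_i(m_i-1)\le g(E)+u-1 .
\]
Now $d_B(E\setminus E_i)\le\dim B^0+\sum_{j\ne i}(d_B(E_j)-m_j)$, so
$\lambda_B(E_i)\le m_i+\sigma_B$, and similarly for $C$. Finally
$d_A(S)+d_A(E\setminus S)\le2u+\sum\alpha_i$, so $\lambda_A(S)\le u+\sigma_A$.
\end{proof}

\begin{lemma}[Sides]\label{lem:sides}
If $0\ne b\otimes c\in B_1\otimes C_1+B_2\otimes C_2$, then
$b\otimes c\in B_i\otimes C_i$ for some $i$, or $b\in B_1\cap B_2$, or
$c\in C_1\cap C_2$.
\end{lemma}

\begin{proof}
Reduction modulo $B_2$ and $C_1$ shows that $b\in B_2$ or $c\in C_1$.
Symmetrically, $b\in B_1$ or $c\in C_2$.
\end{proof}

We also use the dual language. A \emph{code} is a subspace of $\bbC^E$. Its
elements are \emph{words}, and the \emph{weight} of a word is the size of its
support. The product $\cX\cZ$ is the span of the coordinatewise products, and
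$\cX(-S)$ consists of the words of $\cX$ vanishing on $S$. An identity defines
the code $\cA=\{(\varphi(a_p))_p:\varphi\in A^*\}$, and likewise $\cB,\cC$.
These codes have full support, and each is orthogonal to the product of the
other two.

\section{The equality case}

An irreducible identity of genus zero spans a space of dimension $N-1$, by the
splitting theorem. Its only linear relations are therefore the multiples of
the given one. Call $S$ a \emph{cut} if $2\le|S|\le N-2$ and $x_S$ is a term.
Call an irreducible identity of genus zero \emph{prime} if it has no cut.

\begin{lemma}\label{lem:cut}
Let $S$ be a cut of an irreducible identity of genus zero. Then
$S\cup\{-x_S\}$ and $(E\setminus S)\cup\{x_S\}$ are irreducible of genus zero,
and $E$ is their gluing. Conversely, a gluing of two irreducible identities of
genus zero is irreducible of genus zero.
\end{lemma}

\begin{proof}
In either new identity, a vanishing subsum or its complement avoids the new
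term. So both are irreducible, and \eqref{eq:genus} gives
$d(S)+d(E\setminus S)\le N+4=d(E)+3$. Each $\lambda_X(S)$ is at least one, so
equality holds throughout.

Conversely, the genus is additive under gluing along $z$. If
$x_{S_1}+x_{S_2}=0$ with $S_i\subseteq E_i$, then both sums are multiples of
$z$. Uniqueness of the linear relations forces each $S_i$ to be empty or all
of $E_i$. Hence $S_1\cup S_2$ is empty or everything.
\end{proof}

\begin{lemma}\label{lem:prime}
In a prime identity with all $d_X(E)\ge2$, any $d_X(E)$ factors of mode $X$
are independent.
\end{lemma}

\begin{proof}
Write $d_X=d_X(E)$. Fix $p$ and apply Lemma~\ref{lem:contract} with
$U=\bbC a_p$. There is at least one block, since $d_A\ge2$. Every block has at
least two elements and has all $\lambda_X\le1$, so its sum is a term. As there
is no cut, $E\setminus\{p\}$ is a single block. In particular no other factor
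is proportional to $a_p$. The same holds in the other modes. The factors of
$x_p$ lie in the spans of the remaining terms, so this block has dimensions
$(d_A-1,d_B,d_C)$ and genus zero.

We claim that the block is prime. Otherwise Lemma~\ref{lem:cut} gives
$E\setminus\{p\}=S\sqcup S'$ with $|S|,|S'|\ge2$, where
$B_S\cap B_{S'}=\bbC b$ and $C_S\cap C_{S'}=\bbC c$. The original identity
puts $b_p\otimes c_p$ in $B_S\otimes C_S+B_{S'}\otimes C_{S'}$. By
Lemma~\ref{lem:sides} there are two cases, up to symmetry. If
$b_p\otimes c_p\in B_S\otimes C_S$, then
$x_{S'}=-x_S-x_p\in A\otimes b\otimes c$, so $S'$ is a cut of $E$. If
$c_p\in\bbC c$, then $x_S$ vanishes modulo $c_p$, although $E\setminus\{p\}$
is a single block modulo $c_p$. Both are impossible.

The assertion for mode $A$ has been proved when $d_A=2$. For $d_A>2$ it
follows by induction, applied to the block for each $p$.
\end{proof}

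\begin{proof}[Proof of Theorem~\ref{thm:zero}]
By Lemma~\ref{lem:cut} and induction on $N$, it suffices to show that a prime
identity with all $d_X\ge2$ is an interpolation identity. After
Lemma~\ref{lem:prime} this is a form of Castelnuovo's lemma; compare
\cite{MZ}. We give the argument.

Take $S\subset E$ of size $d_A-2$ and put $W=\cA(-S)$, a code of dimension
two. The words of $W\cB$ vanish on $S$ and are orthogonal to $\cC$, so
$\dim W\cB\le N-|S|-d_C=d_B+1$. A product of nonzero words of $W$ and $\cB$
has at most $d_A+d_B-2<N$ zeros, so it is nonzero. Kronecker's normal form for
pencils therefore identifies $W\otimes\cB\to W\cB$ with the multiplication of
binary forms $W\otimes\mathrm{Sym}^eW\to\mathrm{Sym}^{e+1}W$, where
$e=d_B-1$. For $p\notin S$, let $w_p$ span $W(-p)$. Evaluation at $p$ kills
$w_p\,\mathrm{Sym}^eW$, so it is proportional to evaluation at the zero of
$w_p$. Thus the $b_p$ with $p\notin S$ lie on a rational normal curve, at the
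parameters $[w_p]$.

Exchanging one element of $S$ gives a second such curve, which shares
$d_B+d_C\ge e+3$ points with the first. A rational normal curve in $\bbP^e$ is
determined by $e+3$ of its points, so one curve contains all the $b_p$. The
same holds in every mode. On the curve of mode $A$, the map $p\mapsto[w_p]$ is
projection from $d_A-2$ of its points, which has degree one. So the parameters
of modes $A$ and $B$ agree on $E\setminus S$ up to a M\"obius transformation.
This transformation does not change when one element of $S$ is exchanged,
because the overlap has at least three points. The same applies to $C$, so the
terms lie on a curve \eqref{eq:rnc} of total degree $d(E)-3=N-2$.
\end{proof}

A decomposition is \emph{identifiable} if its sum has no other decomposition
of at most the same length. Suppose $D$ has $n$ terms and all its proper
subfamilies are identifiable. The splitting theorem shows that $D$ is minimal
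if $d(D)\ge2n+1$ and identifiable if $d(D)\ge2n+2$ \cite{LP,Agarwal}. We can
now treat the first missing value in each case.

Call a nonempty proper subfamily $S$ of $D$ \emph{tight} if $d(S)\le2|S|+2$
and the same inequality holds for its complement. A \emph{hub} is a term such
that the other terms can be partitioned into at least three tight subfamilies
whose spans, in one fixed mode, are independent modulo the factor of that
term.

\begin{theorem}[The threshold]\label{thm:threshold}
Let $D$ have $n\ge3$ terms, and let all its proper subfamilies be
identifiable.
\begin{enumerate}
\item[(a)] If $d(D)=2n$ and $D$ is not minimal, then $D$ differs from every
minimal decomposition by an interpolation identity.
\item[(b)] If $d(D)=2n+1$ and no subfamily is tight, then $D$ fails to be
identifiable if and only if its terms lie on a curve \eqref{eq:rnc} of total
degree $2n-2$.
\item[(c)] If $d(D)=2n+1$, there is no hub, and the tangent spaces to the
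Segre cone at the $n$ terms are independent, then $D$ is identifiable.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D'\ne D$ be a minimal decomposition and put $E=D\sqcup(-D')$. Suppose $E$
splits into several irreducible identities. Each contains a term of $D$, by
minimality of $D'$, so each meets $D$ in a proper subfamily. Identifiability
of these subfamilies and $|D'|\le n$ force $D'=D$. Hence $E$ is irreducible.
By \eqref{eq:genus} it has genus zero, with $|D'|=n-1$ in (a) and $|D'|=n$ in
(b) and (c). No two terms of $D$ have proportional factors in any mode,
because pairs are identifiable.

Let $S$ be a cut containing $s$ terms of $D$ and $s'$ terms of $-D'$.
Minimality of $D'$, applied to $S$ and its complement, gives $1\le s<n$. The
$s'$ terms and $x_S$ give a second decomposition of the sum of the $s$ terms,
so $s'\ge s$. The same holds for the complement. Thus a cut forces $|D'|=n$
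and $s=s'$, and then $S\cap D$ is tight by Lemma~\ref{lem:cut}. In (a) and (b)
the identity is therefore prime, and it is an interpolation identity.

For the converse in (b), regard the sum as a binary form of degree $2n-2$. Its
apolar forms of degree $n$ make up a space of dimension at least two. This
space contains a squarefree form, hence infinitely many nonproportional ones,
and each gives a decomposition of length at most $n$ supported on its roots.

For (c), fix a term $x_i$ of $D$. Repeatedly replace a cut avoiding $i$ by its
sum. This ends in a prime identity $E^i$ which contains $x_i$, and whose terms
are the sums over the parts of a partition of $E$ into at least three parts.
Suppose $E^i$ is not an interpolation identity. Then its terms share a factor,
say $a_i$. It has at least five terms, since a prime matrix identity with
three or four terms lies on a line or on a smooth conic. Exactly one singleton
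part comes from $D$. The larger parts are cuts and have $s=s'$, so exactly one
singleton comes from $D'$. Thus there are at least three larger parts. By
Lemma~\ref{lem:cut} their $A$-spans are independent modulo $a_i$, so $x_i$ is
a hub.

Hence every $E^i$ is an interpolation identity. The tangent line at $x_i$ to
its curve gives a two-dimensional subspace of the tangent space at $x_i$,
contained in the span of $E$. That span has dimension $2n-1$, so the $n$
tangent spaces are dependent. This contradicts the hypothesis of (c).
\end{proof}

\section{From connectivity to general position}

The next result extends Lemma~\ref{lem:prime} to positive genus. It controls
all terms of the identity, including those outside $P$.

\begin{proposition}\label{prop:uniform}
Let $E$ be an irreducible identity, $P\subseteq E$, $k_X=d_X(P)$,
$g=N+1-d(P)$ and $h\ge\max(g,1)$. If $P$ is $1000h$-connected, then
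$k_X\ge1000h$ and
\begin{equation}\label{eq:H}
 d_X(S)\ge\min(k_X,\,|S|-h)\qquad\text{for all $S\subseteq E$ and all modes $X$.}
\end{equation}
\end{proposition}

\begin{proof}
Since $0\le g(E)\le g$, each span of $P$ has codimension at most $h$ in the
corresponding span of $E$. Connectivity gives two facts.
\begin{enumerate}
\item[(i)] If $\lambda_X(S)\le\ell<1000h$, then $S$ or $E\setminus S$ contains
at most $\ell$ elements of $P$.
\item[(ii)] Any $1000h$ elements of $P$ have independent factors in each mode,
and deleting them does not change the spans of $P$. In particular
$k_X\ge1000h$.
\end{enumerate}
Let $U\subset A$ have a basis $\{a_p:p\in T\}$ of size $u<k_A$. Call $U$
\emph{tame} if some block $G$ modulo $U$ satisfies $A_P\subseteq A_G+U$,
$B_P\subseteq B_G$ and $C_P\subseteq C_G$. Then \eqref{eq:genus} gives
$|E\setminus G|\le u+h$, so at most $u+h$ factors lie in $U$. Since $G$ avoids
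$T$, it has genus at most $h$ modulo $U$. By symmetry, it suffices to prove
that every such $U$ is tame. The zero subspace is tame.

\emph{Small subspaces.} Let $1\le u\le100h$, and partition
$\{p:a_p\notin U\}$ into blocks. By Lemma~\ref{lem:contract} and (i), a union
of blocks contains at most $201h$ elements of $P$ or all but at most $201h$.
The union of all blocks is of the second kind, by (ii). Adding blocks one at a
time, we find a single block of the second kind. By (ii), $U$ is tame. Hence,
in every mode,
\begin{equation}\label{eq:small}
 d_X(S)\le100h\quad\Longrightarrow\quad|S|\le d_X(S)+h .
\end{equation}
If $\lambda_X(S)\le7h$, then by (i) and (ii) one side of the partition spans a
space of codimension at most $h$. The other side then spans at most $8h$
dimensions. Thus
\begin{equation}\label{eq:sep}
 \lambda_X(S)\le7h\quad\Longrightarrow\quad\min(|S|,|E\setminus S|)\le9h .
\end{equation}

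\emph{Induction.} Let $U$ be tame with block $G$, and let $U'=U+\bbC a_q$ have
dimension $u+1<k_A$. By (ii), more than $1000h$ factors lie outside $U'$, and
all but $h$ of them are indexed by $G$. Partition those in $G$ into blocks
modulo $U'$. By \eqref{eq:syl} and \eqref{eq:small}, a union of these blocks
has size at most $2h$ or greater than $100h$. So some block $G'$ has more than
$100h$ elements.

Put $R=E\setminus(G'\cup T)$. Apply Lemma~\ref{lem:contract} to the identity
$G$ modulo $U$ and the line $U'/U$. The $B$-spans of $G'$ and $G\setminus G'$
meet in dimension at most $h+1$, and so do the $C$-spans. Since
$|R\setminus G|\le h$, both $B_{G'}\cap B_R$ and $C_{G'}\cap C_R$ have
dimension at most $3h$.

For $p\in T$, apply to the identity a functional that is nonzero on $a_p$ and
kills the other factors indexed by $T$. This gives
$b_p\otimes c_p\in B_{G'}\otimes C_{G'}+B_R\otimes C_R$. By \eqref{eq:small},
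at most $4h$ indices have $c_p\in C_{G'}\cap C_R$. For every other $p\in T$,
Lemma~\ref{lem:sides} puts $b_p$ in $B_{G'}$ or in $B_R$. We can therefore
distribute $T$ between $G'$ and $R$ to obtain a partition of $E$ with
$\lambda_B\le7h$. By \eqref{eq:sep}, $|R|\le9h$.

Let a word of $\cB$ vanish on $G'$, and let $S$ be its support. Then
$d_A(S)\ge|S\cap T|\ge|S|-9h$. So $d_C(S)\le9h$ by \eqref{eq:syl}, and
$|S|\le10h$ by \eqref{eq:small}. By (ii), the word vanishes on $P$. Hence
$B_P\subseteq B_{G'}$, and likewise $C_P\subseteq C_{G'}$. A functional
killing $A_{G'}+U'$ gives a word supported in $R$, which again vanishes on
$P$. So $U'$ is tame.
\end{proof}

\section{Construction of the curve}

Theorem~\ref{thm:curve} follows from Proposition~\ref{prop:uniform} and the
next statement, whose proof occupies this section.

\begin{proposition}\label{prop:curve}
Let an identity satisfy \eqref{eq:H} for integers $h\ge1$ and $k_X\ge1000h$,
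and let $N=k_A+k_B+k_C+g-1$ with $0\le g\le h$. Then all but at most $118h$ of
its terms lie on an irreducible curve of geometric genus at most $g$ and
degrees at most $k_X+g-1$.
\end{proposition}

Enlarge $\cA,\cB,\cC$ in turn until each is the orthogonal complement of the
product of the other two. This preserves \eqref{eq:H}, where $d_X(S)$ is the
dimension of the restriction of $\cX$ to $S$. The factor spaces are now
$\cA^*,\cB^*,\cC^*$, and the original terms are linear projections of the new
ones. Projection increases neither the degrees nor the geometric genus of a
curve, so it suffices to treat the enlarged identity. Assume that $k_A$ is the
smallest of the $k_X$.

We first find words that behave like rational functions with prescribed poles.
We then use two of them to move the terms along arcs.

\subsection{Products of shortened codes}

If $S$ is independent in mode $X$ and $|S|<k_X$, call $\cX(-S)$ a
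\emph{shortening} of \emph{level} $k_X-|S|$. By \eqref{eq:H}, it has at most
$h$ common zeros outside $S$.

\begin{lemma}\label{lem:basic}
\emph{(a)} Shortenings of two different codes, of levels $x$ and $z$, have a
product of dimension at least $x+z-1$. Moreover $\dim\cX\le k_X+h$ and
$\dim\cX\cZ\le k_X+k_Z-1+g$.

\emph{(b)} There is a set $J_X$ of at most $2h$ points such that every word of
$\cX$ not supported in $J_X$ has weight at least $k_Y+k_Z$. We call such words
\emph{heavy}.

\emph{(c)} Let $\cZ(-S)$ have level $z$, and let $G$ be a code vanishing on
$S$. Suppose that, for some set $J$, the code $G$ is not supported in $J$ and
all its words not supported in $J$ have weight greater than $k_Z+h$. Then
$\dim G\,\cZ(-S)\ge\dim G+z-1-h$.
\end{lemma}

\begin{proof}
(a) Since $k_X+k_Z+2h<N$, there is a point at which neither shortening
vanishes. Shortening one of them there lowers the dimension of the product.
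Continue until both levels are one, when the product is still nonzero. The
upper bounds follow by taking orthogonal complements.

(b) The support $S$ of a word of $\cX$ satisfies $d_Y(S)+d_Z(S)\le|S|$. By
\eqref{eq:H}, either $|S|\le2h$ or $|S|\ge k_Y+k_Z$. The words of the first
kind therefore form a subspace. Let $J_X$ be the support of its general
element.

(c) Choose $I\subseteq E$ such that $G\to\bbC^I$ is an isomorphism. One of the
words restricting to a unit vector is not supported in $J$. So the support of
$G$ has at least $k_Z+h$ points outside $I$. Shorten $\cZ(-S)$ at $z-1$ of
these in turn, avoiding its current common zeros. Each step lowers the
dimension of the product. A general word $w$ of the last shortening has at
most $h$ zeros in $I$, so $\dim Gw\ge\dim G-h$.
\end{proof}

Call a pair $(\cX',\cZ')$ of shortenings of different codes, of levels $x$ and
$z$, \emph{thin} if $\dim\cX'\cZ'\le x+z-1+h$. The unshortened pairs are thin.
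Thinness survives shortening at a point where neither code vanishes. Call $p$
\emph{regular} for the ordered pair if $\cX'$ does not vanish at $p$ and
$\cX'(-p)\cZ'$ has codimension at most one in $\cX'\cZ'$.

\begin{lemma}\label{lem:regular}
If $(\cX(-S),\cZ')$ is thin and $\cX(-S)$ has level $x\ge3h$, then at most
$2h$ points outside $S$ are not regular.
\end{lemma}

\begin{proof}
Put $\cX'=\cX(-S)$. If $\cX''\subseteq\cX'$ does not vanish at $p$, then
$\cX'=\cX''+\cX'(-p)$. So $\cX''\cZ'/\cX''(-p)\cZ'$ maps onto
$\cX'\cZ'/\cX'(-p)\cZ'$. If the assertion fails, \eqref{eq:H} provides $h+1$
nonregular points that impose independent conditions on $\cX'$. Shortening at
them lowers the dimension of the product by at least $2h+2$, to at most
$(x-h-1)+z-2$. This contradicts Lemma~\ref{lem:basic}(a).
\end{proof}

Call $T$ \emph{exact} if it is independent in all modes and
$\cX(-T)\cZ=(\cX\cZ)(-T)$ for all six ordered pairs of codes. Adding regular
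points one at a time shows that, for $m\le990h$, any $m+12h$ points contain an
exact set of size $m$. A subset $T_0$ of an exact set $T$ is exact, because
$\cX(-T_0)\cZ$ contains $(\cX\cZ)(-T)$ and restricts onto
$\bbC^{T\setminus T_0}$.

\subsection{Functions with prescribed poles}

For exact $T$, let $H_T$ be the space of words $f\in\bbC^E$ that vanish on $T$
and are orthogonal to
\[
 \cA(-T)\,\cB(-T)\,\cC=\cA(-T)\,\cB\,\cC(-T)=\cA\,\cB(-T)\,\cC(-T).
\]
For $f\in H_T$ and $a\in\cA(-T)$, the word $fa$ is orthogonal to
$(\cB\cC)(-T)$. So it agrees off $T$ with a word $\phi_f(a)$ of
$(\cB\cC)^\perp=\cA$. The same holds for $\cB$ and $\cC$, and by exactness for
the three pair products. None of these six codes has a nonzero word supported
in $T$, since their orthogonal complements restrict onto $\bbC^T$. Hence
$\phi_f\colon L(-T)\to L$ is a well-defined linear map for each of the six
codes $L$. It satisfies $\phi_f(ab)=\phi_f(a)b$ for $a\in\cA(-T)$, $b\in\cB$,
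and likewise for the other ordered pairs.

\begin{lemma}[Riemann inequality]\label{lem:RR}
If $T$ is exact and $5h\le m=|T|\le990h$, then $\dim H_T\ge m-101h$.
\end{lemma}

\begin{proof}
Start from $(\cA',\cB',\cC')=(\cA(-T),\cB(-T),\cC)$. The pairs $(\cA',\cC')$
and $(\cB',\cC')$ are thin. If $p$ is regular for both pairs in both orders,
then
\[
 \cA'(-p)\,\cB'\,\cC'=\cA'\,\cB'\,\cC'(-p)=\cA'\,\cB'(-p)\,\cC' .
\]
The quotient of $\cA'\cB'\cC'$ by this space is spanned by a single product.
Shorten at $p$ one code whose level exceeds $3h$, and repeat until all levels
equal $3h$. This takes $N+1-g-2m-9h$ steps, and each lowers the dimension of
the triple product by at most one. At least $m+9h-1>8h$ points always lie
outside the three shortening sets, so Lemma~\ref{lem:regular} supplies $p$.

It remains to bound the final triple product. Restrict to the points outside
$J_A\cup J_B\cup J_C$ at which none of the three codes vanishes. This loses at
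most $6h$ dimensions of the triple product and leaves at least $4h$ points.
The restricted codes have full support, and by \eqref{eq:H} they have
dimension at least $3h$. Their nonzero words come from heavy words, so each
has fewer than $4h$ zeros. Thinness gives $\dim\cA'\cC',\dim\cB'\cC'\le7h$.

We apply Petridis's argument \cite{Petridis}. Let $(U,V)$ be $(\cA',\cC')$ or
$(\cC',\cA')$. Choose $0\ne V_0\subseteq V$ minimizing
$\mu=\dim UV_0/\dim V_0$, so that $\mu\le7/3$. The function
$F(W)=\dim UW-\mu\dim W$ is submodular. For a word $\omega$ without zeros, it
vanishes at $\omega V_0$ and is nonnegative on subspaces of $\omega V_0$.
Hence $F(W+\omega V_0)\le F(W)$. A code $\Omega$ of full support is spanned by
such words, so $\dim UV_0\Omega\le\mu\dim V_0\Omega$. Multiplication by a
nonzero word of $V_0$ has kernel of dimension less than $4h$. Iterating, we
obtain
\[
 \dim U^j\Omega\le(7/3)^j\dim V\Omega+4h .
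\]
Using this for both choices of $(U,V)$ gives
\[
 \dim\cA'\cB'\cC'\le\tfrac73\dim\bigl((\cA')^2\cB'\bigr)+4h
 \le\tfrac73\bigl(\tfrac{49}{9}\cdot7h+4h\bigr)+4h<103h .
\]
So the initial triple product has dimension at most $N+1-2m+100h$. It lies in
$\bbC^{E\setminus T}$, which has dimension $N-m$.
\end{proof}

Let $J_T$ be the union of $J_A$ and the common zeros of $\cA(-T)$ outside $T$.
It has at most $3h$ points. If $f\in H_T$ is not supported in $J_T$, then
$\phi_f(a)$ is heavy for some $a\in\cA(-T)$.

\begin{lemma}\label{lem:zeros}
Let $T$ be exact of size $m\le990h$, and let $S$ be independent in mode $A$
with $|S|\le m$. If $G\subseteq H_T$ is a subspace and $\phi_f(a)$ vanishes on
$S$ for all $f\in G$ and $a\in\cA(-T)$, then $\dim G\le m-|S|+3h$.
\end{lemma}

\begin{proof}
We may assume that $G$ is not supported in $J_T$. A word of $G$ not supported
there has weight at least $k_B+k_C-m>k_A+h$. Lemma~\ref{lem:basic} gives
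\[
 \dim G+k_A-m-1-h\le\dim G\,\cA(-T)\le\dim\cA(-S)\le k_A+h-|S| .\qedhere
\]
\end{proof}

\subsection{Arcs in the paired Segre locus}

Let $\Sigma\subseteq\bbP\cA^*\times\bbP\cB^*\times\bbP\cC^*$ be the closed set
of triples $(\alpha,\beta,\gamma)$ for which $\alpha\otimes\beta$,
$\alpha\otimes\gamma$ and $\beta\otimes\gamma$ factor through $\cA\cB$,
$\cA\cC$ and $\cB\cC$, respectively. Each $p\in E$ gives a point of $\Sigma$
by evaluation.

\begin{lemma}\label{lem:arcs}
At least $18h$ elements of $E$ lie on curves contained in $\Sigma$.
\end{lemma}

\begin{proof}
Choose an exact set $T\sqcup T'$ with $|T|=|T'|=m=330h$, and general
$f\in H_T$ and $f'\in H_{T'}$. Lemmas~\ref{lem:RR} and~\ref{lem:zeros}, with
$G=H_T$, show that for all but $104h$ points $p\in T$ some $a\in\cA(-T)$ has
$\phi_f(a)(p)\ne0$. Applied to $G=H_{T'}(-T)$, they show that $H_{T'}$
restricts to a space of dimension at least $m-104h$ on $T$. So $f'$ takes at
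least $m-104h$ values on $T$, and at most $208h$ points of $T$ share their
value with another. Fix one of the at least $18h$ points $p\in T$ that avoid
both exceptional sets.

For each of the six codes $L$ and small $t\in\bbC$, put
$L_t=L/(1-t\phi_f)L(-T)$. These spaces form a holomorphic vector bundle of
rank $m$, with $L_0=\bbC^T$. Multiplication induces maps
$\cA_t\times\cB_t\to(\cA\cB)_t$, and likewise for the other pairs.

The map $L(-T')\to L_t$ is onto for small $t$. Its kernel contains
$(1-t\phi_f)L(-(T\cup T'))$, and equals it by counting dimensions. On
$L(-(T\cup T'))$ the maps $\phi_f$ and $\phi_{f'}$ commute, since the two
composites agree off the exact set $T\cup T'$. Therefore $\phi_{f'}$ induces
an endomorphism $M_L(t)$ of $L_t$. At $t=0$ it is multiplication by $f'|_T$.
For all small $t$,
\[
 M_{\cA\cB}(t)(ab)=(M_{\cA}(t)a)\,b=a\,(M_{\cB}(t)b).
\]
Each $M_L(t)$ has a single, simple eigenvalue near $f'(p)$. It has a
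holomorphic left eigenvector, equal at $t=0$ to evaluation at $p$. Call these
eigenvectors $\alpha(t),\beta(t),\gamma(t),\delta(t)$ for
$L=\cA,\cB,\cC,\cA\cB$. The nonzero bilinear form $\delta(t)(ab)$ is a left
eigenvector in each variable, for an eigenvalue near $f'(p)$. So it is a
multiple of $\alpha(t)\otimes\beta(t)$. The other pairs behave in the same
way, and $(\alpha(t),\beta(t),\gamma(t))\in\Sigma$.

Finally, $\alpha(t)(a)=t\,\alpha(t)(\phi_f(a))$ for $a\in\cA(-T)$. For
suitable $a$ this vanishes at $t=0$ but not identically. So $p$ is not an
isolated point of $\Sigma$.
\end{proof}

For an irreducible curve $\Gamma\subseteq\Sigma$, let $\cX_\Gamma$ be the space
of sections obtained by restricting $\cX$ to $\Gamma$. By the definition of
$\Sigma$, there are restriction maps $\cX\cZ\to\cX_\Gamma\cZ_\Gamma$. Call
$\Gamma$ \emph{large} if no heavy word of $\cA$, $\cB$ or $\cC$ vanishes on
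it. In that case $\dim\cX_\Gamma\ge d_X(E\setminus J_X)\ge k_X$.

\begin{lemma}\label{lem:large}
The locus $\Sigma$ contains a large curve.
\end{lemma}

\begin{proof}
Fix two modes $X,Z$. For $G\subseteq\cX$ put
$\varepsilon(G)=\dim G\cZ-\dim G-k_Z+1$. By Lemma~\ref{lem:basic},
$\varepsilon(\cX)\le h$, and $\varepsilon(G)\ge-h$ if $G$ contains a heavy
word. Nonzero spaces of sections $U,V$ on an irreducible curve satisfy
$\dim UV\ge\dim U+\dim V-1$, as one sees from orders of vanishing at a point.
Let $G'\subseteq G$ be the subspace vanishing on $\Gamma$. It follows that
\begin{equation}\label{eq:drop}
 G'\ne G\quad\Longrightarrow\quad
 \varepsilon(G')\le\varepsilon(G)-(\dim\cZ_\Gamma-1).
\end{equation}
If a heavy word of $\cX$ vanishes on $\Gamma$, this gives
$\dim\cZ_\Gamma\le2h+1$ in both other modes. Heavy words then vanish on
$\Gamma$ in those modes as well. So a curve that is not large has all three
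dimensions at most $3h$.

Consider all such curves for which $\dim\cZ_\Gamma$ is the largest of the
three dimensions, and hence at least two. Start from $G=\cX$. While $G$ does
not vanish on all these curves, replace it by $G'$ for one on which it does
not vanish. Each step lowers $\dim G$ by at most
$\dim\cX_\Gamma\le\min(3h,\,2(\dim\cZ_\Gamma-1))$. By \eqref{eq:drop} and
induction, $G$ keeps a heavy word and its codimension stays at most $4h$. So
the points of $E$ on these curves span at most $4h$ dimensions in mode $X$,
and there are at most $5h$ of them. The three choices of $Z$ account for at
most $15h$ points. Lemma~\ref{lem:arcs} provides more.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curve}]
Let $\Gamma$ be a large curve.

\emph{The points on $\Gamma$.} Suppose that $118h$ points of $E$ lie off
$\Gamma$, and choose among them an exact set $T$ of size $106h$. Let
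$(\alpha,\beta,\gamma)\in\Sigma$ with $\alpha$ vanishing on $\cA(-T)$. Then
$\alpha\otimes\beta$ kills $(\cA\cB)(-T)$, so it is a combination of the
$a_p\otimes b_p$ with $p\in T$. As $T$ is independent in both modes, only one
$p$ occurs. The same holds for $\alpha\otimes\gamma$, so the triple is a point
of $T$. Hence $\cA(-T)$ has no common zero on $\Gamma$, and neither has
$\cB(-T)$.

For $f\in H_T$, $a\in\cA(-T)$ and $b\in\cB(-T)$, we have
$\phi_f(a)b=a\phi_f(b)$. So the quotients $\phi_f(a)/a$ define a single
regular function on $\Gamma$. It is a constant that depends linearly on $f$.
If the constant is zero, no $\phi_f(a)$ is heavy, and $f$ is supported in
$J_T$. Thus $\dim H_T\le3h+1$. This contradicts Lemma~\ref{lem:RR}, which
gives $\dim H_T\ge5h$.

\emph{Degrees.} Choose $p\in E$ on $\Gamma$ with $\{p\}$ exact. The equalities
$\cA(-p)\cB=\cA\,\cB(-p)$ and $\cA(-p)\cC=\cA\,\cC(-p)$ show that the
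scheme-theoretic fibre of $\Gamma\to\bbP\cA^*$ over $[a_p]$ is one reduced
point. So this projection is birational onto its image. Let $e$ be the degree
of the image. A general $a\in\cA$ has $e$ distinct zeros on $\Gamma$. By the
uniform position theorem \cite[Ch.~III, \S1]{ACGH}, the ordered
$(k_A-1)$-tuples of such zeros form an irreducible family, which dominates
$\Gamma^{k_A-1}$. Hence any $k_A-1$ of the zeros impose independent conditions
on $\cA_\Gamma$, and any $g+2$ impose independent conditions on $\cB_\Gamma$.

Suppose $e\ge k_A+g$, and choose $k_A+g$ zeros. Each is separated from the
others by a product: one factor vanishes at $k_A-2$ of the others, and the
second at the remaining $g+1$. So they impose independent conditions on
$\cA_\Gamma\cB_\Gamma$. Since $a\cB_\Gamma$ vanishes at all of them,
$\dim\cA\cB\ge k_A+g+k_B$. This contradicts Lemma~\ref{lem:basic}(a). So
$e\le k_A+g-1$, and the same argument applies in the other modes.

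\emph{Genus.} The normalization of $\Gamma$ carries a line bundle of degree
$e$ with at least $k_A>e/2+1$ independent sections. By Clifford's theorem it
is nonspecial. Riemann--Roch bounds the genus by $e+1-k_A\le g$.
\end{proof}

\section{Comparison with earlier inverse theorems}

In the language of codes, the splitting theorem is a linear form of Kneser's
addition theorem \cite{MZ,BL}. Mirandola and Z\'emor \cite{MZ} proved the
analogue of Vosper's theorem, which treats equality for MDS codes, that is,
for factors in general linear position. Theorem~\ref{thm:zero} removes that
hypothesis and is the analogue of Kemperman's structure theorem
\cite{Kemperman}. Its new step is Lemma~\ref{lem:prime}. Angelini, Chiantini
and Vannieuwenhoven \cite{ACV} combined rational normal curves with a
tangent-space test, one step beyond the reshaped Kruskal bound for symmetric
tensors of order four. Theorem~\ref{thm:threshold}(c) follows that idea.

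For positive genus, the models are higher Castelnuovo theory, which concerns
points in uniform position \cite{EH,Petrakiev}, and the function-field Freiman
theorem of Couvreur and Z\'emor \cite{CZ}, where the ambient field is given in
advance. The final use of Clifford's theorem above is the same as in
\cite{CZ}. Squares of MDS codes are studied in \cite{MDS}, and Petridis's
argument was carried over to algebras in \cite{BL}.
Proposition~\ref{prop:curve} belongs to this circle of results.
Theorem~\ref{thm:curve} starts from the weaker information available in a
uniqueness problem: connectivity of one decomposition, and no position
hypothesis on its competitor.

Recent work strengthens the conclusions available inside the Kruskal and
Lovitz--Petrov ranges, by certifying border rank \cite{BloLov} and by
recovering the decomposition efficiently \cite{Sivan}. The criteria of
\cite{DDL,KMW} certify generic decompositions much longer than those of
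Corollary~\ref{cor:kruskal}. They are sufficient conditions and do not
classify the decompositions that fail to be unique. We do not classify
identities of positive genus without a connectivity hypothesis.

\section{Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:kruskal}]
Cancel the common terms of $D$ and $D'$, and partition the remaining
difference into irreducible identities. One of them, $E$, contains a set $P$
of $s$ terms of $D$ and at most $s$ terms of $-D'$. Here $s\ge2$, and
\eqref{eq:genus} gives
\[
 2s+1\ge|E|+1\ge\sum_X\min(k_X,s).
\]
All Kruskal ranks are at least two, and any two of them sum to more than
$r+1$. So the inequality forces $k_X<s$ in every mode. Thus
$2r-g\le|E|\le2r$, and $s-k_X\ge1000h$.

Project each factor space generically to dimension $k_X$. The identity remains
irreducible, and any $k_X$ factors of $P$ remain independent. The projected
spans of $S$ and $P\setminus S$ meet in dimension $\min(|S|,s-|S|,k_X,s-k_X)$,
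so the projected family is $1000h$-connected. Proposition~\ref{prop:uniform}
gives \eqref{eq:H} after projection, hence also before it. Apply
Proposition~\ref{prop:curve} to the unprojected identity, with
$|E|+1-\sum k_X\le g$ in place of $g$. At most $g$ terms of $D$ and $D'$ lie
outside $E$.
\end{proof}

Let $D(2)$ be the $48$-term decomposition of $4\times4$ matrix multiplication
studied in \cite{Agarwal}. Its \emph{strong radius}, the largest $k$ such that
all subfamilies of at most $k$ terms are identifiable, is $11$. On a
neighbourhood of $D(2)$ in the variety of all $48$-term decompositions,
\cite{Agarwal} proves the lower bound $9$. The bound $11$ is left open there,
because competitors might escape to infinity. We use the following results of
\cite[\S\S4, 6--8]{Agarwal}, whose computations we have not repeated.
\begin{enumerate}
\item[(1)] Every subfamily $I$ with $2\le|I|\le11$ has $d(I)\ge2|I|+2$, apart
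from $688$ exceptions of size $10$ or $11$. These lie in a sixteen-term core
and have $d(I)=2|I|+1$ and all $d_X(I)\le8$.
\item[(2)] Core subfamilies of sizes $3,4,5,6,7$ have $d\ge9,11,14,15,17$,
respectively.
\item[(3)] Of the exceptions, $640$ have projection certificates that prove
identifiability on a Zariski-open neighbourhood of $D(2)$. The other $48$ have
independent tangent spaces.
\end{enumerate}

\begin{corollary}\label{cor:ambient}
The strong radius is at least $11$ on a Zariski-open neighbourhood of $D(2)$
in the variety of $48$-term decompositions. It is therefore at least $11$
generically on every irreducible component through $D(2)$.
\end{corollary}

\begin{proof}
Take a neighbourhood on which no factor rank drops and both properties in (3)
persist. Induct on $n=|I|$. By the splitting theorem, only the $48$ remaining
exceptions need an argument, and only at points where still $d(I)=2n+1$. At
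such points all $d_X(I)\le8$. By Theorem~\ref{thm:threshold}(c), it suffices
to exclude a hub.

By (2), neither a tight subfamily nor its complement has size between $3$ and
$7$. A part in the partition belonging to a hub has a complement of size at
least three, hence at least eight. Since $n\le11$, the part has at most two
terms. Any three core factors in one mode are independent, again by (2). So
each part consists of factors that are independent modulo the factor of the
hub. The definition of a hub then gives $d_X(I)=n\ge10$ in some mode, a
contradiction.
\end{proof}

\end{document}
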